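# Entropy-Optimal Cosine Feature Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximation of functions from a shift-invariant reproducing kernel Hilbert space by convex combinations of $n$ cosine features. Oglic and Gärtner obtained the rate $n^{-1/2}$ in $L^2(\rho)$. We show that cosine features attain the entropy rate of the space: if the entropy numbers of its unit ball are $O(n^{-\alpha}\log^\beta n)$, then so is the approximation error, with no additional logarithm. This holds for every kernel, compact domain and probability measure, in $L^p(\rho)$ when $2\le p<\infty$ and $\alpha>1/2$, and in the uniform norm when $\alpha>1$. The last threshold is sharp. We construct a kernel whose uniform entropy numbers are $O(1/n)$ and for which uniform approximation is arbitrarily slow.

## 1 Introduction

A feature representation is useful when a few features suffice to describe each hypothesis of interest. How few can suffice is limited by the capacity of the hypothesis space, because a short description of every hypothesis yields a small cover of the space. It is natural to ask whether a fixed dictionary, such as the cosine waves, reaches this limit.

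Oglic and Gärtner [18, Theorem 1] showed that a function from a shift-invariant reproducing kernel Hilbert space can be approximated in $L^2(\rho)$ at the rate $n^{-1/2}$ by convex combinations of $n$ cosine waves. This rate does not reflect the smoothness of the kernel or the geometry of the data. For the $L^2$ error, sharp refinements now follow from work on kernel quadrature [1, 8, 17]. For stronger norms, the sharp results we know concern particular smoothness classes on the torus [7, 23].

We prove that cosine features attain the entropy rate in these stronger norms, for arbitrary kernels, domains and measures (Section 2.3). The constant in the comparison does not depend on the kernel, the domain, the measure or the dimension. For Matérn kernels this gives rates governed by the intrinsic dimension of the data. We then show that the smoothness threshold in the uniform norm cannot be lowered, and that under a moment condition the entropy exponent is the exact approximation exponent (Section 2.4). For finite $p$ the features are found by a randomized residual fitting procedure (Section 2.5). Earlier work and the origins of our techniques are discussed in Section 3.

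## 2 Entropy-optimal feature construction

We first describe the setting and the idea of the approach. We then define the features, state the convergence result, and examine its sharpness. The section ends with the sampling procedure. All proofs are in Appendix B.

### 2.1 Overview

Let $X\subset\mathbb R^d$ be compact and let $\rho$ be a Borel probability measure on $X$. We write $\|\cdot\|_p$ for the norm of $L^p(\rho)$ when $p<\infty$, and $\|\cdot\|_\infty$ for the uniform norm on all of $X$. The Euclidean norm is $|\cdot|$. We consider kernels
$$k(x,y)=\int\cos\langle w,x-y\rangle\,d\mu(w),$$
normalized so that the spectral measure $\mu$ is a probability measure. Let $\mathcal B_k$ be the unit ball of the reproducing kernel Hilbert space of $k$ on $X$. Every $f\in\mathcal B_k$ satisfies $\|f\|_\infty\le1$.

A function in $\mathcal B_k$ is an average of cosine waves with a square integrable coefficient, and sampling this average gives the rate $n^{-1/2}$. To do better, we use the entropy of $\mathcal B_k$ to split the coefficient space into blocks of increasing dimension and decreasing importance. We then reweight the frequencies so that no feature is large in any block. For finite $p$, it remains to sample and to refit the residual in the leading blocks. In the uniform norm, independent sampling loses a logarithm, so we instead remove features by a pigeonhole argument.

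### 2.2 Cosine features

For $r,s\in(0,\infty]$ let
$$\mathcal F_{r,s}=\{a\cos(\langle w,\cdot\rangle+b)\ :\ |a|\le r,\ |w|\le s,\ |b|\le\pi\}.$$

**Definition 1.** The error $\sigma_n(f;r,s)_p$ is the infimum of $\|f-g\|_p$ over convex combinations $g$ of $n$ elements of $\mathcal F_{r,s}$. Its supremum over $f\in\mathcal B_k$ is denoted by $\sigma_n(r,s)_p$.

**Definition 2.** For $m\ge0$, the entropy number $e_m(\mathcal S)$ of a subset $\mathcal S$ of a normed space is the infimum of the radii with which $2^m$ balls can cover $\mathcal S$. A subscript $p$ indicates the norm $\|\cdot\|_p$.

### 2.3 Convergence

Our main result transfers a bound on the entropy numbers to the approximation error.

**Theorem 1.** *Let $2\le p\le\infty$ and $\tau(t)=t^{-\alpha}(\ln et)^\beta$, where $\beta\in\mathbb R$ and*
$$\alpha>\tfrac12\ \text{ if }p<\infty,\qquad \alpha>1\ \text{ if }p=\infty .$$
*Suppose that $e_m(\mathcal B_k)_p\le A\tau(m)$ for all $m\ge1$, with $A\ge1$. Then, for all $n\ge1$ and $s\in(0,\infty]$,*
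$$\sigma_n(4,s)_p\le CA\,\tau(n)+2\,\mu(|w|>s)^{1/2}.$$
*In particular, $\sigma_n(4,\infty)_p\le CA\tau(n)$. The constant $C$ depends only on $\alpha,\beta,p$, and only on $\alpha,\beta$ when $\alpha>1$.*

For finite $p$, the proof also gives $\sigma_n(4,\infty)_p\le C_p n^{-1/2}$ with no entropy assumption (Remark 1), which contains the rate of [18]. For $p=\infty$, a single set of features works for all measures $\rho$ at once.

The Matérn kernel of smoothness $\nu>0$ has spectral density proportional to $(1+|w|^2)^{-\nu-d/2}$. For this kernel the theorem takes the following form.

**Corollary 2.** *Let $k$ be the Matérn kernel and $D>0$. Suppose that $X$ can be covered by $O(\epsilon^{-D})$ balls of radius $\epsilon$ as $\epsilon\to0$. Then*
$$\sigma_n(4,\infty)_p=O\big(n^{-1/2-\nu/D}\big)$$
*for every $\rho$ and $2\le p<\infty$, and also for $p=\infty$ if $\nu>D$. For $X=[0,4\pi]^d$, uniform $\rho$ and $D=d$, this order cannot be improved even with unrestricted amplitudes.*

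### 2.4 Lower bounds

The different thresholds in Theorem 1 reflect a real difference between the norms. At $\alpha=1$, a uniform entropy bound implies no uniform approximation rate at all.

**Theorem 3.** *For every positive sequence $\epsilon_n\to0$ there are a compact set $X\subset\mathbb R$ containing $0$ and a continuous shift-invariant kernel $k$, with $k(x,x)=1$, such that:*

*(i) $e_m(\mathcal B_k)_\infty\le C/m$ for all $m\ge1$, with an absolute constant $C$;*

*(ii) for every finite $r$, the function $f=k(\cdot,0)\in\mathcal B_k$ satisfies $\sigma_n(f;r,\infty)_\infty\ge\epsilon_n$ for all sufficiently large $n$.*

For the same kernel, Theorem 1 gives the rate $1/n$ in every $L^p(\rho)$ with $p<\infty$. The obstruction needs a spectral measure with very heavy tails. When some moment is finite, entropy determines the exponent exactly in all our norms.

**Corollary 4.** *Suppose that $\int|w|^\delta d\mu<\infty$ for some $\delta>0$. For $2\le p\le\infty$ and $\alpha>1/2$, the following are equivalent:*

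*(a) $e_m(\mathcal B_k)_p=O(m^{-\alpha'})$ for every $\alpha'<\alpha$;*

*(b) for every $\alpha'<\alpha$ there are finite $r,S$ with $\sigma_n(r,n^S)_p=O(n^{-\alpha'})$.*

### 2.5 Algorithm

After the spectrum is discretized, the target is described by a vector $u\in\mathbb R^N$ with one coordinate for each candidate feature. Algorithm 1 replaces $u$ by a sparse vector when $p<\infty$. It uses nested projections $Q_l$ of rank $O(2^l)$, constructed in Lemma B.1. Each round approximates the current residual and passes the leading part of its error to the next round, which uses half as many features.

**Algorithm 1** (residual sampling)

**Input:** coefficients $u$, projections $0=Q_0,\dots,Q_L$, oversampling factor $K$.

1. Set $u^{(L)}=u$.
2. For $l=L,L-1,\dots,0$:
   - approximate $u^{(l)}$ by a vector $z^{(l)}$ built from $K2^l$ sampled coordinates, repeating the draw until the bounds of Lemma B.2 hold;
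   - set $u^{(l-1)}=Q_l(u^{(l)}-z^{(l)})$.
3. Return $z=\sum_l z^{(l)}$.

## 3 Discussion

We compare the results with earlier rates and identify the ideas that we have borrowed.

**Squared error.** The rate $n^{-1/2}$ in [18] comes from the sampling argument of Maurey, as used by Barron [2]. Bach [1] related random features to quadrature and obtained eigenvalue rates with logarithmic oversampling. Dolbeault, Krieg and Ullrich [8] proved sampling bounds without this logarithm, and Neumayer, Schäfer and Ullrich [17] obtained the corresponding quadrature bound with positive weights. In Hilbert norms, entropy numbers and singular values have the same polynomial decay, so we claim no new rate for $p=2$. Our contribution is the range $2<p\le\infty$ and its sharp threshold.

**Stronger norms.** The sampling theory of [8] can also be applied to the functions $(w,b)\mapsto\cos(\langle w,x\rangle+b)$, indexed by $x\in X$. It bounds the uniform error in terms of the linear widths of $\mathcal B_k$. These can exceed the entropy numbers by a factor $\sqrt n$, as they do for Matérn kernels on a cube, and Theorem 1 removes that factor. On the torus, uniform trigonometric rates were obtained by DeVore and Temlyakov [7] for isotropic smoothness and by Temlyakov [23] for mixed smoothness. The entropy of the latter classes was recently determined by Bilyk, Neumayer and Ullrich [4]. Cosine features for other specified smoothness classes are studied in [16, 22]. Theorem 1 needs no regularity of the spectral measure or the domain.

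**Greedy methods.** Li and Siegel [14] bound the error of the orthogonal greedy algorithm by entropy numbers, with recent extensions in [24, 25]. These bounds use the entropy of the convex hull of the dictionary. For cosine waves with unbounded frequencies on a cube, that hull is not compact. Our hypothesis concerns only the target class $\mathcal B_k$.

**Techniques.** Lemma B.1 is a minimax form of Ismagilov's comparison of widths and eigenvalues [10]. Densities mixed over dyadic blocks appear in the work of Krieg and Ullrich [12], and Algorithm 1 is a dual form of Krieg's multilevel method [11]. Partial coloring by pigeonhole is due to Beck [3]; for its use in sparsifying convex combinations, see [6, 20]. Our additional step is to obtain the covers that it requires from the entropy of $\mathcal B_k$, by combining a change of density with Pisier's regular ellipsoids [19]. Theorem 3 is inspired by the Hamming ball constructions of Kříž [13] and Griesmer [9] in recurrence theory. The rank argument in Corollary 2 is classical in bilinear approximation.

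**Limitations.** The uniform result is an existence theorem, and we do not show that the greedy descent of [18] attains these rates. For $1/2<\alpha\le1$ and a finite spectral moment, Corollary 4 gives the uniform exponent, but we do not know whether the bound holds without any loss.

## A Preliminaries

For an operator $S$, let $e_m(S)$ be the entropy number of the image of the unit ball, so that $e_0(S)=\|S\|$. Requiring the centers of a cover to lie in the covered set at most doubles the radius. We denote singular values by $\mathrm{sv}_m$ and coordinate vectors by $\delta_j$.

**Proposition A.1.** *[See Carl and Stephani, 5] For operators between real normed spaces,*
$$e_{m+m'}(S+S')\le e_m(S)+e_{m'}(S'),\qquad e_{m+m'}(SS')\le e_m(S)\,e_{m'}(S').$$
*If $S$ has rank at most $N$, then $e_m(S)\le4\|S\|2^{-m/N}$. Between Hilbert spaces, $\mathrm{sv}_m(S)\le2e_m(S)$ for $m\ge1$.*

**Theorem A.2.** *[Sudakov; see 19, Chapter 5] A Hilbert–Schmidt operator satisfies $e_m(S)\le C\|S\|_{\rm HS}/\sqrt{m+1}$ for all $m\ge0$, with an absolute constant $C$.*

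**Theorem A.3.** *[Pisier, 19, Chapter 7] For $\gamma>1/2$ there is a constant $C_\gamma$ such that every $N$-dimensional real normed space $E$ admits an isomorphism $U:\ell_2^N\to E$ with*
$$\max\{e_m(U),e_m(U^{-1})\}\le C_\gamma\Big(\frac N{m+1}\Big)^\gamma\qquad(m\ge0).$$

**Theorem A.4.** *[Rosenthal, 21] If $\bar\xi$ is the mean of $M$ independent copies of a real random variable $\xi$ and $2\le p<\infty$, then*
$$(\mathbb E|\bar\xi-\mathbb E\xi|^p)^{1/p}\le C_p\big(M^{-1/2}(\mathbb E\xi^2)^{1/2}+M^{1/p-1}(\mathbb E|\xi|^p)^{1/p}\big).$$

The next covering estimate is of a classical type. We include its proof.

**Lemma A.5.** *Let $\nu,D,K>0$. Consider the real arrays $(c_{l,i})$ whose row $l\ge0$ has at most $K2^{lD}$ entries and Euclidean norm at most one. In the norm $\sum_l2^{-l\nu}\max_i|c_{l,i}|$, this set has entropy numbers at most $C_{\nu,D,K}(m+1)^{-1/2-\nu/D}$.*

*Proof.* Fix an integer $L\ge0$ and put $M=2^{LD}$. Round row $l$ toward zero to multiples of
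$$\eta_l=M^{-1/2}2^{\nu(l-L)-\nu|l-L|/2}.$$
The error is at most $\sum_l2^{-l\nu}\eta_l\le CM^{-1/2-\nu/D}$.

The resulting integer vector has squared Euclidean norm, and hence $\ell_1$ norm, at most $S=\eta_l^{-2}$. In dimension $N$ there are at most $\binom{2N+\lfloor S\rfloor}{2N}$ such vectors. The logarithm of this number is bounded by both $S\ln(e+2eN/S)$ and $2N\ln(e+eS/(2N))$. For $l\ge L$ the first bound is at most $CM2^{-\nu(l-L)}(1+l-L)$. For $l<L$ the second is at most $CM2^{-D(L-l)}(1+L-l)$. Thus there are at most $2^{CM}$ rounded arrays. Take the largest $L$ with $CM\le m$. If there is none, use the boundedness of the set. $\square$

## B Proofs

### B.1 Proof of Theorem 1

In this proof, the constants $c,C$ depend only on the parameters allowed in the theorem. Dyadic sums are estimated using the fact that, for every $\epsilon>0$,
$$\tau(t)\le C_\epsilon\,\tau(t')\,(t'/t)^\alpha\max\{t/t',t'/t\}^\epsilon\qquad(t,t'\ge1).$$

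**Reduction to finitely many features.** Let $\lambda$ be the product of $\mu$ and the uniform probability measure on $[-\pi,\pi]$. For $\omega=(w,b)$ put $\psi_\omega=\sqrt2\cos(\langle w,\cdot\rangle+b)$. Since $k(x,y)=\int\psi_\omega(x)\psi_\omega(y)\,d\lambda$, the feature map description of a kernel space (see [1]) gives
$$\mathcal B_k=\Big\{\int v(\omega)\psi_\omega\,d\lambda\ :\ \|v\|_{L^2(\lambda)}\le1\Big\}.$$

Fix $\eta>0$. Choose disjoint Borel subsets $E_1,\dots,E_N$ of $\{|w|\le s\}$, of measures $\lambda_j>0$, which cover this set up to measure $\eta^2$ and on each of which $\psi_\omega$ varies by at most $\eta$ in the uniform norm. This is possible because $X$ is bounded. (If $\mu(|w|\le s)=0$, the theorem is trivial.) Let $\psi_j$ be the average of $\psi_\omega$ over $E_j$, and define
$$\phi(x)=\big(\sqrt{\lambda_j}\,\psi_j(x)\big)_{j\le N},\qquad (Tu)(x)=\langle u,\phi(x)\rangle,\qquad \|z\|_\lambda=\sum_j|z_j|\sqrt{\lambda_j}.$$
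The operator $T$ maps the Euclidean unit ball into $\mathcal B_k$. Hence $|\phi(x)|\le1$ and $e_m(T)\le A\tau(m)$ for $m\geq1$. Also $|\phi_j(x)|\le\sqrt{2\lambda_j}$.

For $f=\int v\psi\,d\lambda\in\mathcal B_k$, put $u_j=\lambda_j^{-1/2}\int_{E_j}v\,d\lambda$. The Cauchy–Schwarz inequality gives $|u|\le1$ and
$$\|f-Tu\|_\infty\le3\eta+\sqrt2\,\mu(|w|>s)^{1/2}.$$
It suffices to find $z$ with
$$|\operatorname{supp}z|\le n,\qquad\|z\|_\lambda\le2\sqrt2,\qquad\|T(u-z)\|_p\le CA\tau(n).\tag{1}$$
Indeed, replacing each $\psi_j$ in $Tz$ by some $\psi_\omega$ with $\omega\in E_j$ changes $Tz$ by at most $3\eta$. The result is a convex combination of $n$ elements of $\mathcal F_{4,s}$, and $\eta$ is arbitrary. For $n$ below any fixed constant, (1) holds with $z=0$, so we assume that $n$ is large.

**The case $p<\infty$.** We begin with the projections used in Algorithm 1.

**Lemma B.1.** *There are nested orthogonal projections $0=Q_0\preceq Q_1\preceq\cdots$, eventually equal to $I$, with $\operatorname{rank}Q_l\le2^{l+2}$, such that $D_l(x)=|(I-Q_l)\phi(x)|$ satisfies $\|D_l\|_p\le CA2^{l/2}\tau(2^l)$.*

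*Proof.* The case $l=0$ follows from $|\phi|\le1$. Let $l\geq1$ and $m=2^l$. Consider the symmetric matrices $0\preceq Y\preceq I$ of trace at most $m$, and the functions $h\ge0$ in the unit ball of the dual of $L^{p/2}(\rho)$.

By Hölder's inequality, the norm of $L^2(h\rho)$ is at most $\|\cdot\|_p$. By Proposition A.1, the singular values of $T:\ell_2^N\to L^2(h\rho)$ are therefore at most $2A\tau(i)$. Projecting on the first $m$ singular vectors and using $\alpha>1/2$, we get
$$\min_Y\int\langle(I-Y)\phi,\phi\rangle\,h\,d\rho\le4A^2\sum_{i>m}\tau(i)^2\le CA^2m\tau(m)^2 .$$
The integral is affine in $Y$ and in the matrix $\int\phi\phi^\top h\,d\rho$, which ranges over a bounded convex set. By the minimax theorem, one $Y$ works for all $h$. By duality,
$$\|\langle(I-Y)\phi,\phi\rangle\|_{p/2}\le CA^2m\tau(m)^2.$$
When $m\ge N$ we take $Y=I$.

Let $V_l$ be spanned by the eigenvectors of $Y$ with eigenvalue at least $1/2$. Then $\dim V_l\le2m$ and $\operatorname{dist}(\phi,V_l)^2\le2\langle(I-Y)\phi,\phi\rangle$. Let $Q_l$ be the projection on $V_1+\dots+V_l$. $\square$

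**Lemma B.2.** *For $u\in\mathbb R^N$, $l\ge0$ and an integer $M\ge2^l$, there is a random vector $z$ with at most $M$ nonzero coordinates such that, with probability at least $1/3$,*
$$\|z\|_\lambda\le\tfrac32|u|,\qquad|Q_l(u-z)|\le6\sqrt{2^l/M}\,|u|,\qquad\|T(I-Q_l)(u-z)\|_p\le CA\tau(2^l)|u|.$$

*Proof.* By homogeneity, assume $|u|=1$. Put $P_i=Q_i-Q_{i-1}$. Let $\epsilon=1/p$ if $\alpha\ge1$ and $\epsilon=1-\alpha$ otherwise. Since $\sum_j|P_i\delta_j|^2\le2^{i+2}$, for small $c>0$ there is a probability vector $q$ with
$$q_j\ge\frac{u_j^2+\lambda_j}3+c\sum_{i\ge1}2^{-i-\epsilon|i-l|}|P_i\delta_j|^2 .$$
Let $J$ have law $q$, and let $z$ be the mean of $M$ independent copies of $(u_J/q_J)\delta_J$. Then $\mathbb Ez=u$. The first bound always holds, because $|u_j|\sqrt{\lambda_j}/q_j\le3/2$. Since $u_j^2/q_j\le3$, we also have
$$\mathbb E|Q_l(u-z)|^2\le3\operatorname{rank}(Q_l)/M\le12\cdot2^l/M.\tag{2}$$

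For fixed $x$, define
$$\xi=\frac{u_J}{q_J}\big((I-Q_l)\phi(x)\big)_J,\qquad\xi_i=\frac{u_J}{q_J}\big(P_i\phi(x)\big)_J .$$
We have $|P_i\phi|\le D_{i-1}$ and $|(P_i\phi)_j|\le|P_i\delta_j|D_{i-1}$. The choice of $q$ therefore gives
$$\mathbb E\xi^2\le3D_l^2,\qquad\mathbb E\xi_i^2\le3D_{i-1}^2,\qquad|\xi_i|\le C2^{(i+\epsilon|i-l|)/2}D_{i-1}.\tag{3}$$
We claim that
$$\big\|(\mathbb E|\xi|^p)^{1/p}\big\|_p\le CA\,2^{l(1-1/p)}\tau(2^l).\tag{4}$$

Suppose first that $\alpha\ge1$. Use $\xi=\sum_{i>l}\xi_i$ and $\mathbb E|\xi_i|^p\le(\max|\xi_i|)^{p-2}\,\mathbb E\xi_i^2$. By (3) and Lemma B.1, the left side of (4) is at most
$$CA\sum_{i>l}2^{i(1-1/p)+\epsilon(i-l)/2}\tau(2^i).$$
This proves (4), since $1-1/p+\epsilon/2<\alpha$.

Suppose next that $\alpha<1$. Use $\xi=u_J\phi_J(x)/q_J-\sum_{i\le l}\xi_i$. The first term has modulus at most $3$, so
$$|\xi|\le G:=3+C\sum_{i\le l}2^{(i+\epsilon(l-i))/2}D_{i-1}.$$
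Since $\epsilon/2<1-\alpha$ and $A\ge1$, we have $\|G\|_p\le CA2^l\tau(2^l)$. Now $\mathbb E|\xi|^p\le3D_l^2G^{p-2}$. By Hölder's inequality, the left side of (4) is at most $C\|D_l\|_p^{2/p}\|G\|_p^{1-2/p}$, and (4) follows again.

The value of $T(I-Q_l)(z-u)$ at $x$ is $\bar\xi-\mathbb E\xi$. Apply Theorem A.4, integrate over $x$, and use (3), (4) and $M\ge2^l$. This gives
$$\mathbb E\|T(I-Q_l)(u-z)\|_p^p\le(CA\tau(2^l))^p.$$
By this estimate, (2) and Markov's inequality, each of the last two bounds in the lemma fails with probability at most $1/3$, after enlarging $C$. $\square$

Put $\theta=2^{-\alpha-1}$ and $K=\lceil36/\theta^2\rceil$. Run Algorithm 1 with the largest $L$ such that $2K2^L\le n$. The output has at most $n$ nonzero coordinates. Lemma B.2 gives $|u^{(l)}|\le\theta^{L-l}$, and hence
$$\|z\|_\lambda\le\tfrac32(1-\theta)^{-1}\le2\sqrt2.$$
Since $Q_0=0$, the residuals telescope to $u-z=\sum_{l=0}^L(I-Q_l)(u^{(l)}-z^{(l)})$. Therefore
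$$\|T(u-z)\|_p\le CA\sum_{l=0}^L\theta^{L-l}\tau(2^l)\le CA\tau(n),$$
which proves (1).

**Remark 1.** Without an entropy assumption, sample $n$ times from any $q$ with $q_j\ge(u_j^2+\lambda_j)/3$. Then $|u_J\phi_J(x)/q_J|\le3$, and Theorem A.4 gives $\sigma_n(4,\infty)_p\le C_pn^{-1/2}$.

**The case $\alpha>1$, including $p=\infty$.** Here we use only that $\|\cdot\|_p$ is a seminorm dominated by the uniform norm, so the constants do not depend on $p$. Fix $\gamma>1/2$ and $\epsilon>0$ such that
$$\gamma+\tfrac12+\epsilon(\gamma+1)<\alpha.\tag{5}$$

**Lemma B.3.** *There are finitely many mutually orthogonal projections $P_1,P_2,\dots$ with sum $I$ such that, for all $l\geq1$ and $m\ge0$,*
$$\operatorname{rank}(P_1+\dots+P_l)\le2^l,\qquad e_m(TP_l)\le CA\tau(2^l)\Big(\frac{2^l}{m+1}\Big)^\gamma .$$

*Proof.* We work downward, starting from $V=\mathbb R^N$ and an index $l\geq1$ with $2^l\ge N$. All later projections are zero.

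Suppose that $\dim V\le2^l$. Let $E$ be $T(V)$ modulo functions of seminorm zero, and take $U$ from Theorem A.3. If $l\ge2$, the Hilbert space operator $S=U^{-1}T|_V$ satisfies
$$\mathrm{sv}_{2^{l-1}}(S)\le2e_{2^{l-1}}(S)\le4\,e_{2^{l-2}}(U^{-1})\,e_{2^{l-2}}(T)\le CA\tau(2^l).$$
The extra factor two moves the centers of the cover into $E$. Thus there is a subspace $V'\subset V$ of dimension at most $2^{l-1}$ such that $S$ has norm at most $CA\tau(2^l)$ on $V\ominus V'$. Let $P_l$ be the projection on $V\ominus V'$. Its entropy bound follows from $TP_l=USP_l$. Continue with $V'$ and $l-1$.

At $l=1$, let $P_1$ be the projection on the remaining space $V$. The same factorization applies, because $\|S\|\le\|U^{-1}\|\le C$. $\square$

**Lemma B.4.** *For every $L\ge1$ there is a probability vector $q$, with $q_j\ge\lambda_j/2$, that has the following property. For any set $\mathcal J$ of $m\ge2^L$ indices, the operator $W:\ell_2^{\mathcal J}\to\ell_2^N$ given by $W\delta_j=\delta_j/\sqrt{mq_j}$ satisfies*
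$$e_{\lfloor m/10\rfloor}(TW)<\Delta_m:=CA\tau(2^L)(2^L/m)^{1/2}.$$

*Proof.* Take the projections from Lemma B.3. Put $P_*=P_1+\dots+P_L$ and $\theta_l=2^{-\epsilon(l-L)}$. For small $c>0$ we can choose $q$ with
$$q_j\ge\frac{\lambda_j}2+c2^{-L}|P_*\delta_j|^2+c\sum_{l>L}\theta_l2^{-l}|P_l\delta_j|^2 .$$
For every $\mathcal J$, this gives $\|P_*W\|_{\rm HS}^2\le C2^L$ and $\|P_lW\|_{\rm HS}^2\le C2^l/\theta_l$.

Let $m_*=\lfloor c'm\rfloor$ and $m_l=\lfloor c'\theta_lm\rfloor$, with $c'>0$ so small that $2m_*+2\sum_{l>L}m_l\le m/10$. Apply Proposition A.1 and Theorem A.2 to
$$TW=T(P_*W)+\sum_{l>L}(TP_l)(P_lW).$$
Since $m_*+1\ge c'm$ and $m_l+1\ge c'\theta_lm$, we obtain
$$\begin{aligned}e_{\lfloor m/10\rfloor}(TW)&\le e_{m_*}(T)\,e_{m_*}(P_*W)+\sum_{l>L}e_{m_l}(TP_l)\,e_{m_l}(P_lW)\\&\le CA\tau(2^L)\Big(\frac{2^L}m\Big)^{1/2}+CA\sum_{l>L}\tau(2^l)\Big(\frac{2^l}m\Big)^{\gamma+1/2}\theta_l^{-\gamma-1}.\end{aligned}$$
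By (5), the last sum is at most $C\tau(2^L)(2^L/m)^{\gamma+1/2}$. $\square$

We now remove features. Choose $L$ with $2^{L+1}\le n<2^{L+2}$ and take $q$ from Lemma B.4. Give a vector $z$ the weights $c_j=|z_j|\sqrt{q_j}$. We start from $z=u$, whose total weight is at most one by the Cauchy–Schwarz inequality.

Suppose that the current $z$ has total weight at most two and $h>n$ nonzero coordinates. Let $\mathcal J$ index the $m=\lfloor h/2\rfloor$ smallest nonzero weights. Each of them is at most $2/m$. Hence, for every sign vector $\varepsilon\in\{\pm1\}^{\mathcal J}$, the vector $\sum_{j\in\mathcal J}\varepsilon_jz_j\delta_j$ equals $Wy$ for some $|y|\le2$. By Lemma B.4, its image under $T$ lies in one of at most $2^{m/10}$ balls of radius $2\Delta_m$. The number $\sum_{j\in\mathcal J}\varepsilon_jc_j$ lies in one of $4m$ intervals of length $1/m$.

At least $2^{0.9m}/(4m)$ sign vectors thus share both a ball and an interval. A Hamming ball of radius $m/4$ has at most $2^{0.82m}$ elements. As $n$ is large, two of these vectors, $\varepsilon$ and $\varepsilon'$, differ in more than $m/4$ places. Put $\zeta=(\varepsilon-\varepsilon')/2$. After exchanging the two vectors if necessary, at least $m/8$ entries of $\zeta$ equal $-1$. Replace $z_j$ by $(1+\zeta_j)z_j$ for $j\in\mathcal J$. This step has three effects:

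- the support shrinks to at most $h-m/8\le23h/24$ coordinates;
- the total weight increases by at most $1/m$;
- the function $Tz$ moves by at most $2\Delta_m$.

Repeat until at most $n$ coordinates remain. The support sizes decrease geometrically, so the accumulated increase in weight never exceeds $72/n\le1$. Every step is therefore admissible. For the same reason, the accumulated error is at most $2\sum\Delta_m\le CA\tau(n)$. Finally, $q_j\ge\lambda_j/2$ gives $\|z\|_\lambda\le2\sqrt2$. This proves (1) and Theorem 1. $\square$

### B.2 Proof of Corollary 2

The kernel space is the restriction to $X$ of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. Expand an extension of $f\in\mathcal B_k$ in sufficiently smooth, compactly supported wavelets [15]. With the wavelets $\Psi_{l,i}$ normalized in the uniform norm, this reads
$$f=\sum_{l\ge0}2^{-l\nu}\sum_ic_{l,i}\Psi_{l,i},\qquad\sum_{l,i}c_{l,i}^2\le C.$$
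At level $l$ the supports have bounded overlap, and $O(2^{lD})$ of them meet $X$. Lemma A.5 gives $e_m(\mathcal B_k)_\infty=O(m^{-1/2-\nu/D})$. Theorem 1 then gives the upper bounds.

For the lower bound, put $m=\lceil(2n)^{1/d}\rceil$ and
$$f=c\,m^{-\nu-d}\sum_{w\in\{1,\dots,m\}^d}\cos\langle w,\cdot\rangle .$$
Its periodic Sobolev norm of order $\nu+d/2$ is $O(c)$. Multiplying by a fixed smooth cutoff shows that $f\in\mathcal B_k$ for a small $c>0$ independent of $m$.

On $[0,2\pi]^d$ with normalized Lebesgue measure, the integral operator with kernel $f(x+y)$ has $2m^d$ singular values equal to $cm^{-\nu-d}/2$. If $g$ is any sum of $n$ cosine waves, the kernel $g(x+y)$ has rank at most $2n\le m^d$. The Hilbert–Schmidt distance between the two operators is therefore at least $cm^{-\nu-d/2}/2$. The law of $x+y$ has density at most $2^d$ with respect to $\rho$, so this distance is at most $2^{d/2}\|f-g\|_2\le2^{d/2}\|f-g\|_p$. $\square$

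### B.3 Proof of Theorem 3

**A finite configuration.** Fix positive integers $n,Z$ and put $N=2^{n+2}$. Let $G\cong\mathbb Z^N$ be the group of integer-valued functions on $[0,1)$ that are constant on dyadic intervals of length $1/N$. Write $y_1,\dots,y_N$ for the values of $y\in G$, and $\mathbf 1$ for the constant function. Let
$$Y=\Big\{\sum_{l=1}^nz_l\mathbf 1_{I_l}\ :\ I_l\text{ dyadic of length }2^{-l-2},\ z_l\in\{0,\dots,Z-1\}\Big\}.$$
We need three properties of this set.

First, every $y\in Y$ is supported on a set of measure at most $1/4$, so
$$\int(-1)^y-\int(-1)^{y+\mathbf 1}\ge1.\tag{6}$$

Second, $(-1)^y$ is the product of the factors $1-2\cdot\mathbf 1_{I_l}$ with $z_l$ odd. The factors preceding index $l$ are constant on $I_l$. Telescoping gives $(-1)^y=1+\sum_la_l\mathbf 1_{I_l}$ with $|a_l|\le2$. Hence, for real $v\in L^2[0,1)$ and $y\in Y\cup(Y+\mathbf 1)$,
$$\Big|\int v\,(-1)^y\Big|\le2\sum_{l\ge0}\ \max_{I\text{ dyadic},\ |I|=2^{-l}}\Big|\int_Iv\Big|.\tag{7}$$

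Third, let $g=\operatorname{Re}\sum_{l=1}^nc_l\chi_l$, where the $\chi_l$ are characters of $G$ and $\sum_l|c_l|\le r$. Then
$$g(y)-g(y+\mathbf 1)\le2Nr/Z\quad\text{for some }y\in Y.\tag{8}$$
To see this, note that $\mathbf 1$ is the sum of the indicators of the dyadic intervals of length $2^{-l-2}$. One of these intervals, $I_l$, therefore satisfies $|1-\chi_l(\mathbf 1)|\le N|1-\zeta_l|$, where $\zeta_l=\chi_l(\mathbf 1_{I_l})$. Let $y=\sum_lz_l\mathbf 1_{I_l}$ with independent uniform $z_l$. By independence,
$$\big|\mathbb E[\chi_l(y)-\chi_l(y+\mathbf 1)]\big|\le N|1-\zeta_l|\,\Big|\frac1Z\sum_{z=0}^{Z-1}\zeta_l^z\Big|\le\frac{2N}Z .$$
Summing over $l$ proves (8).

**The domain and the kernel.** Put $\kappa_j=15\cdot16^{-j}$ for $j\ge1$, so that $\sum_j\kappa_j=1$. Choose increasing integers $n_j$ such that $\epsilon_n\le\kappa_{j+1}/4$ for $n>n_j$. Let $G_j,N_j,Y_j$ be the objects above for $n=n_j$ and $Z=\lceil8jN_j/\kappa_j\rceil$. The numbers $\eta_j=\kappa_j/(8N_j)$ are decreasing.

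We inductively choose homomorphisms $\iota_j:G_j\to\mathbb R$ and frequencies $w_{j,1},\dots,w_{j,N_j}$, and set $X_j=\iota_j(Y_j\cup(Y_j+\mathbf 1))$.

At stage $j$, choose the images of the basis of $G_j$ so that, together with all earlier basis images, they are linearly independent over $\mathbb Q$. Take them so small that $X_j\subset[-2^{-j},2^{-j}]$ and $|e^{\mathrm iwx}-1|\le\eta_j$ for all $x\in X_j$ and all earlier frequencies $w$.

By Kronecker's theorem, a single frequency can approximate arbitrary prescribed phases at finitely many rationally independent points. We can therefore choose $w_{j,t}$ such that
$$|e^{\mathrm iw_{j,t}\iota_j(y)}-(-1)^{y_t}|\le\eta_j\quad\big(y\in Y_j\cup(Y_j+\mathbf 1)\big),$$
and $|e^{\mathrm iw_{j,t}x}-1|\le\eta_j$ on all earlier sets $X_{j'}$. Together, these choices give
$$|e^{\mathrm iw_{j,t}x}-1|\le\min\{\eta_j,\eta_{j'}\}\qquad(x\in X_{j'},\ j'\ne j).\tag{9}$$

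The finite sets $X_j$ meet only at $0$, and $X=\bigcup_jX_j$ is compact. Define the continuous kernel
$$k(x,x')=\sum_j\frac{\kappa_j}{N_j}\sum_{t=1}^{N_j}\cos\big(w_{j,t}(x-x')\big).$$

**Proof of (i).** Identify $v\in\mathbb C^{N_j}$ with a step function in $L^2[0,1)$, and put
$$(T_jv)(x)=\operatorname{Re}\frac1{N_j}\sum_tv_te^{\mathrm iw_{j,t}x}.$$
Every element of $\mathcal B_k$ has the form $\sum_j\sqrt{\kappa_j}\,T_jv^{(j)}$ with $\|v^{(j)}\|_{L^2}\le1$. Let $S_jv$ equal $\operatorname{Re}\int v(-1)^y$ at $\iota_j(y)\in X_j$, and $\operatorname{Re}\int v$ elsewhere on $X$.

The operator $T_j-S_j$ has real rank at most $2N_j$ and norm at most $\eta_j\le1/N_j$. By Proposition A.1, $e_m(T_j-S_j)\le C/(m+1)$. The array $c_{l,I}=2^{l/2}\int_I\operatorname{Re}v$ has rows of Euclidean norm at most $\|v\|_{L^2}$. Thus (7) and Lemma A.5, with $\nu=1/2$ and $D=1$, give $e_m(S_j)\le C/(m+1)$. It follows that $e_m(T_j)\le C/(m+1)$, uniformly in $j$.

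Cover the $j$-th summand with $2^{\lfloor2^{-j}m\rfloor}$ balls. This gives
$$e_m(\mathcal B_k)_\infty\le\frac Cm\sum_j2^j\sqrt{\kappa_j}\le\frac{C'}m .$$

**Proof of (ii).** Let $f=k(\cdot,0)$. By (6), (9) and the choice of the frequencies, every $y\in Y_j$ satisfies
$$f(\iota_j(y))-f(\iota_j(y+\mathbf 1))\ge\kappa_j-2\eta_j\ge3\kappa_j/4 .$$
Let $j\ge\max\{r,2\}$ and $n_{j-1}<n\le n_j$. If $g$ is a convex combination of $n$ elements of $\mathcal F_{r,\infty}$, then (8) applies to $g\circ\iota_j$. For some $y\in Y_j$, the corresponding difference of $g$ is at most $\kappa_j/4$. Hence $\|f-g\|_\infty\ge\kappa_j/4\ge\epsilon_n$. $\square$

### B.4 Proof of Corollary 4

Assume (b). An approximant is described by $(d+2)n$ parameters, each polynomially bounded in $n$. Rounding them to a grid of mesh $n^{-\alpha-1}$ changes the approximant by $O(n^{-\alpha})$ uniformly on $X$, and leaves $2^{O(n\ln n)}$ possibilities. Thus $e_{\lceil Cn\ln n\rceil}(\mathcal B_k)_p=O(n^{-\alpha'})$ for each $\alpha'<\alpha$, with $C$ depending on $\alpha'$. This implies (a).

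Assume (a) and put $S=2\alpha/\delta$. Markov's inequality gives $\mu(|w|>n^S)^{1/2}=O(n^{-\alpha})$. For finite $p$, (b) now follows from Theorem 1.

For $p=\infty$, fix $\alpha''$ with $\max\{\alpha',1/2\}<\alpha''<\alpha$. Let $\rho_n$ be the uniform measure on an $n^{-S-\alpha}$-net of $X$ with $O(n^{d(S+\alpha)})$ points. Choose a finite $q\ge2$ with $d(S+\alpha)/q<\alpha''-\alpha'$.

The norm of $L^q(\rho_n)$ is dominated by the uniform norm, and the constant in Theorem 1 does not depend on the measure. For each $f\in\mathcal B_k$ there is therefore a convex combination $g$ of $n$ elements of $\mathcal F_{4,n^S}$ with $\|f-g\|_{L^q(\rho_n)}=O(n^{-\alpha''})$. The maximal error on the net is then $O(n^{-\alpha'})$.

Discarding the frequencies above $n^S$ changes $f$ by $O(n^{-\alpha})$ uniformly. Both the truncated function and $g$ have Lipschitz constant $O(n^S)$. The bound on the net thus extends to $\|f-g\|_\infty=O(n^{-\alpha'})$, uniformly in $f\in\mathcal B_k$. $\square$
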